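# How Much Consistency Can a Clustering Function Keep?

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who moves clusters apart, or makes them tighter, would like the clustering to stay the same. Ackerman, Ben-David and Loker, strengthening a theorem of Kleinberg, showed that a rich and scale-invariant clustering function can offer neither guarantee. Their theorem does not say how badly the guarantees must fail. They might hold, for instance, whenever a handful of distances are left untouched.

We determine how many distances must be left untouched. We allow a function to exempt $a$ between-cluster pairs and $b$ within-cluster pairs, chosen anew for each input. The earlier results are the cases $a=0$ and $b=0$. For functions that ignore the labels of the $n$ points, we prove that impossibility persists when $a=b=n-2$, whereas $n-1$ exempt pairs in total suffice. We also find the entire trade-off between $a$ and $b$, up to a factor of $1+o(1)$. For metric data, the number of exempt pairs needed is $\Theta(\sqrt n)$.

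## 1 Introduction

One way to choose a clustering algorithm is to ask what it promises about its outputs. Outer-consistency promises that stretching between-cluster distances preserves the output. Inner-consistency promises the same for shrinking within-cluster distances. Ackerman, Ben-David and Loker [2] proved that each promise is incompatible with scale-invariance and richness.

When a promise cannot be kept in full, it is natural to ask how much of it can be kept. A scale-invariant function has to take its unit of length from the data, and it cannot be expected to tolerate changes to the distances that supply this unit. We call such distances *anchors*. A function that was consistent apart from three or four anchors would serve most purposes as well as a consistent one.

We show that no such function exists, provided that the output does not depend on the names of the points. On $n$ points, the least possible number of anchors is exactly $n-1$.

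Our main theorem counts between-cluster and within-cluster anchors separately. If only two anchors of one kind are allowed, then on some input almost all pairs must be anchors of the other kind. If $s$ are allowed, where $s$ is large but below $0.49n$, then about $n^2/\sqrt{8s}$ are needed. The requirement then falls from order $n^{3/2}$ to order $n$ within a window of width $O(\sqrt n)$ just below $s=n/2$. Explicit functions match these bounds, including the leading constants.

The proofs rest on a two-way connection with graph packing. The anchors of a function with these properties form two graphs that cannot be placed edge-disjointly. Conversely, any two such graphs can be turned into a clustering function.

### 1.1 Previous work

Kleinberg [12] proved that scale-invariance, richness and consistency are incompatible. He also showed that no output of a consistent, scale-invariant function properly refines another. The closest work to ours is [2], whose Theorem 1 and Lemma 1 replace consistency by outer-consistency and by inner-consistency, respectively. That paper also proposes isomorphism invariance as an axiom, and we use its framework.

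Much of the related work avoids the impossibility by changing the setting. One can axiomatize quality measures [1], fix the number of clusters [4], or output a hierarchy [6, 14]. One can also relax consistency when the correct number of clusters changes [7], or restrict the form of the permitted transformations [13, 17]. To our knowledge, the number of distances that must be exempted from consistency has not been studied.

Several of our tools are borrowed. The rescaling in Lemma 2 adapts the arguments of [2, 12], and single linkage with a data-dependent threshold appears in [12]. Anchor sets resemble certificates in the decision-tree complexity of graph properties, where the use of graph packing is classical [3, 11]. Our examples of graphs that do not pack are standard.

The packing estimate in Lemma 3 follows from the Erdős–Stone theorem [10] when $s$ is constant. For $s=\alpha n$ with fixed $\alpha<1/2$, it was conjectured by Bollobás and Eldridge [3] and proved by Brandt [5]. We need it uniformly up to $s=n/2$, and so we give a full proof.

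## 2 Definitions and Formal Framework

Fix a domain $X$ of $n\ge4$ points. Let $E$ be the set of its unordered pairs, and let $N=\binom n2$. A *distance function* is a map $d:E\to(0,\infty)$. As in [2, 12], the triangle inequality is not assumed unless we say so. A *clustering* $C$ is a partition of $X$, and $|C|$ is its number of clusters. We write $W(C)$ for its within-cluster pairs and $B(C)$ for its between-cluster pairs.

**Definition 1** (General clustering function). *A general clustering function $F$ assigns a clustering $F(d)$ of $X$ to each distance function $d$.*

We identify a graph $G$ on $X$ with its edge set, so $|G|$ is its number of edges. We write $\{d\le t\}$ for the graph of pairs at distance at most $t$, and similarly for other inequalities.

A *cluster graph* is a graph of the form $W(C)$, and to *output* it means to output $C$. A graph fails to be a cluster graph exactly when it has a *bad triple*: points $x,y,z$ such that $xy$ and $yz$ are edges and $xz$ is not.

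A *copy* of a graph is its image under a permutation of $X$. Two graphs *pack* if one is disjoint from some copy of the other.

### 2.1 Properties of Clustering Functions

**Scale invariance**: $F(cd)=F(d)$ for every $d$ and every $c>0$.

**Richness**: Every clustering of $X$ equals $F(d)$ for some $d$.

**Isomorphism invariance**: Relabelling the input relabels the output. Our impossibility proofs use only that relabelling preserves the number of clusters.

We call a general clustering function *admissible* if it has these three properties.

**Anchored consistency**: Let $S\subseteq E$. A distance function $d'$ is a $(C,d,S)$-*variant* if
$$d'\le d \text{ on } W(C),\qquad d'\ge d\text{ on } B(C),\qquad d'=d\text{ on } S.$$
We call $S$ an *anchor set* for $F$ at $d$ if $F(d')=F(d)$ for every $(F(d),d,S)$-variant $d'$.

**Definition 2** ($(a,b)$-consistency). *For integers $a,b\ge0$, $F$ is $(a,b)$-consistent if every $d$ has an anchor set with at most $a$ pairs in $B(F(d))$ and at most $b$ pairs in $W(F(d))$. It is consistent up to $m$ pairs if every $d$ has an anchor set of size at most $m$.*

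Kleinberg's consistency is $(0,0)$-consistency. Outer-consistency is $(0,N)$-consistency, and inner-consistency is $(N,0)$-consistency. The property becomes weaker as $a$ and $b$ grow.

## 3 Classification of the Achievable Consistency Properties

For $s\ge1$, let $q(s)$ be the largest integer $q$ with $q(q+1)/2\le s$. Define
$$
\varphi_n(s)=\begin{cases}
\infty & s=0,\\[2pt]
\min\Big\{\dfrac{n^2}{2q(s)},\ n(n-2s+1)\Big\} & 1\le s\le n/2,\\[6pt]
n & s>n/2.
\end{cases}
$$

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is an $n_0$ such that the following hold for all $a,b\ge0$.*

*(i) If $n\ge n_0$ and $\max(a,b)\le(1-\epsilon)\,\varphi_n(\min(a,b))$, then no admissible function is $(a,b)$-consistent. When $\min(a,b)=0$, neither isomorphism invariance nor $n\ge n_0$ is needed.*

*(ii) If $\max(a,b)\ge\varphi_n(\min(a,b))+4$, then some admissible function is $(a,b)$-consistent.*

| Smaller allowance $s=\min(a,b)$ | Threshold for $\max(a,b)$ |
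|---|---|
| $0$ | no value suffices [2] |
| $1,2$ | $n^2/2$ |
| $3,4,5$ | $n^2/4$ |
| $s\to\infty$ with $s\le n/2-\sqrt n/4$ | $n^2/\sqrt{8s}$ |
| $n/2-\sqrt n/4\le s\le n/2$ | $n(n-2s+1)$ |
| $s>n/2$ | $n$ |

Figure 1: The boundary between impossibility and possibility, up to a factor of $1+o(1)$.

When the two allowances are equal, the threshold can be found exactly.

**Theorem 2.** *(i) No admissible function is $(n-2,n-2)$-consistent. (ii) Some admissible function is consistent up to $n-1$ pairs.*

The triangle inequality lets one anchor control many distances, so metric data need separate treatment.

**Theorem 3.** *Suppose that all inputs, including variants, are required to be metrics.*

*(i) If $1\le m\le(\sqrt n-1)/2$, then no admissible function is consistent up to $m$ pairs. The same holds if all inputs are required to be Euclidean of any fixed dimension.*

*(ii) Some admissible function on metrics is consistent up to $\sqrt{2n}+9$ pairs.*

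We prove the second parts of these theorems in Section 4 and the first parts in Section 5.

## 4 Clustering Functions with Few Anchors

Every function in this section is defined through ratios of distances and without reference to labels. It is therefore scale invariant and isomorphism invariant, and we need only check anchors and richness.

### 4.1 Single linkage stopped at the radius

*Proof of Theorem 2(ii).* Let $\rho(d)=\min_x\max_{y\ne x}d(xy)$, and let $F(d)$ consist of the connected components of $\{d<\rho(d)\}$. Fix $d$, and write $\rho=\rho(d)$ and $C=F(d)$. Every variant $d'$ satisfies
$$\{d<\rho\}\subseteq\{d'<\rho\}\subseteq W(C).$$
So it is enough to find $n-1$ anchors that force $\rho(d')=\rho$.

If $|C|\ge2$, anchor the $n-1$ pairs at a point that attains the minimum defining $\rho$. This gives $\rho(d')\le\rho$. Every point lies in a between-cluster pair, whose distance remains at least $\rho$, so $\rho(d')\ge\rho$.

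If $C=\{X\}$, then $d'\le d$, so $\rho(d')\le\rho$. The graph $\{d\ge\rho\}$ has no isolated vertex. Anchoring a spanning tree of each of its components gives $\rho(d')\ge\rho$.

To obtain a given clustering with at least two clusters, use distance $1$ within clusters and $2$ between them. To obtain $\{X\}$, use distance $1$ along a Hamiltonian path and $2$ elsewhere. In both cases $\rho=2$, since $n\ge4$. $\square$

### 4.2 Functions built from graphs that do not pack

**Lemma 1.** *Let $H$ and $T$ be graphs that do not pack, with $|H|=a$ and $|T|=b$. Then there is an admissible $(a,b+3)$-consistent function, and there is an admissible $(a+4,b)$-consistent function.*

*Proof.* The empty graph packs with every graph, so $a,b\ge1$. Call a set of pairs *spread* if the distances of any two of them differ by a factor of at least $2$.

**The first function.** Assume for now that $T\ne E$. Call a graph *blocking* if it meets every copy of $T$. Then $H$ is blocking, supergraphs of blocking graphs are blocking, and every blocking graph has at least two edges.

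Let $\tau=\tau(d)$ be the least $t$ for which $\{d\le t\}$ is blocking. Since $\{d<\tau\}$ is not blocking, there is a copy $T_d$ of $T$ on which $d\ge\tau$. Consequently,
$$\text{if } d'\ge\tau\text{ on }T_d\text{ and }\{d'\le\tau\}\supseteq\{d\le\tau\},\text{ then }\tau(d')=\tau.\tag{1}$$
Put $M=\{d\le\tau\}$, $A=\{d\le2^{-a}\tau\}$ and $L=M\setminus A$. If $L$ is spread, then $|L|\le a$. Define $F(d)$ by the first rule that applies.

1. If $A$ is a cluster graph and $L$ is spread, output $A$.
2. If $M$ is a cluster graph, output $M$.
3. Output $\{X\}$.

Let $C=F(d)$. Primes denote the corresponding objects for a variant $d'$.

*Anchors under Rule 1.* Anchor $L$, which consists of at most $a$ between-cluster pairs. Pairs in $A$ can only shrink. All other pairs, including those of $T_d$, can only grow. By (1), $\tau$ is unchanged. Hence so are $A$, $L$ and the distances on $L$, and $F(d')=C$.

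*Anchors under Rules 2 and 3.* Here $M\subseteq W(C)$. Anchor $T_d\cap W(C)$. Then (1) applies, so $\tau'=\tau$, $M'\supseteq M$ and $A'\supseteq A$.

If $L$ is not spread, also anchor two pairs of $L$ that show this. Otherwise $A$ has a bad triple $x,y,z$, and we anchor $xz$. This pair is in $W(C)$ because $xy$ and $yz$ are. In either case Rule 1 fails for $d'$.

Under Rule 2 we have $M=W(C)$, so $M'=M$ and $F(d')=C$. Under Rule 3, also anchor the missing pair of a bad triple of $M$. The triple remains bad in $M'$, so again $F(d')=C$. We have used at most $b+3$ anchors, all within clusters.

*Richness.* Let $C$ be any clustering. If $W(C)$ is blocking, set $d=1$ on $W(C)$ and $d=2$ elsewhere. Then $\tau=1$, and $L=M=W(C)$ is not spread. Rule 2 outputs $C$.

Otherwise, take a minimal $L_0\subseteq H\setminus W(C)$ such that $W(C)\cup L_0$ is blocking. Give its pairs the distances $1,\frac12,\dots,2^{1-|L_0|}$. Set $d=2^{-a}$ on $W(C)$ and $d=2$ on the remaining pairs. Minimality gives $\tau=1$. So $A=W(C)$ and $L=L_0$, and Rule 1 outputs $C$.

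*The case $T=E$.* It suffices to give an admissible $(1,N)$-consistent function. Let $e_1,e_2$ be the first two pairs in a nondecreasing ordering by distance. If $d(e_2)>2d(e_1)$, output the singletons and anchor $e_1$. Otherwise, output the components of $\{d\le d(e_1)\}$, and anchor $e_2$ together with all within-cluster pairs.

In both cases a variant can only increase distances, and the anchors preserve the case and the output. The singletons are clearly obtained. Any other $C$ is obtained from distance $1$ on $W(C)$ and $2$ elsewhere.

**The second function.** Now call a graph *blocking* if it meets every copy of $H$, so that $T$ is blocking. Let $\tau$ be the greatest $t$ for which $\{d\ge t\}$ is blocking. There is a copy $H_d$ of $H$ on which $d\le\tau$, and
$$\text{if } d'\le\tau\text{ on }H_d\text{ and }\{d'\ge\tau\}\supseteq\{d\ge\tau\},\text{ then }\tau(d')=\tau.\tag{2}$$
Put $M=\{d<\tau\}$, $A=\{d<2^b\tau\}$ and $L=A\setminus M$. If $L$ is spread, then $|L|\le b$. Use the same three rules, except that Rule 3 outputs the singletons.

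*Anchors under Rule 1.* Anchor $L$, which consists of at most $b$ within-cluster pairs. Since $H_d\subseteq A=W(C)$, (2) applies. Thus $\tau$, $A$, $L$ and the distances on $L$ are unchanged.

*Anchors under Rules 2 and 3.* Here $W(C)\subseteq M$. Anchor $H_d\cap B(C)$. By (2), $\tau'=\tau$, $M'\subseteq M$ and $A'\subseteq A$.

If $L$ is not spread, anchor two pairs of $L$ that show this. Otherwise, take a bad triple $x,y,z$ of $A$, and anchor whichever of $xy$ and $yz$ lie in $B(C)$. Then Rule 1 fails for $d'$.

Under Rule 2 we have $M'=M$. Under Rule 3, also anchor the two edges of a bad triple of $M$, so that it remains bad in $M'$. In both cases $F(d')=C$. We have used at most $a+4$ anchors, all between clusters.

*Richness.* If $B(C)$ is blocking, then it is nonempty and so has at least $n-1$ pairs. Set $d=1$ on $B(C)$ and $d=\frac12$ elsewhere. Then $\tau=1$, $L=B(C)$ is not spread, and Rule 2 outputs $C$.

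Otherwise, take a minimal $L_0\subseteq T\setminus B(C)$ such that $B(C)\cup L_0$ is blocking. Give its pairs the distances $1,2,4,\dots,2^{|L_0|-1}$. Set $d=2^b$ on $B(C)$ and $d=\frac12$ on the remaining pairs. Then $\tau=1$, $A=W(C)$ and $L=L_0$, and Rule 1 outputs $C$. $\square$

*Proof of Theorem 1(ii).* Let $s=\min(a,b)$, which is positive. By Lemma 1, it suffices to find graphs $G_1,G_2$ that do not pack, with $|G_1|\le s$ and $|G_2|\le\varphi_n(s)$. We then use the first function with $(H,T)=(G_1,G_2)$ if $a\le b$, and the second with $(H,T)=(G_2,G_1)$ otherwise. There is one example for each expression in $\varphi_n$.

- For $s\le n/2$ and $q=q(s)$, let $G_1$ be a clique on $q+1$ points. Let $G_2$ consist of $q$ disjoint cliques of nearly equal size that cover $X$. Any copy of $G_1$ has two points in one clique of $G_2$. Degrees in $G_2$ are at most $n/q$, so $|G_2|\le n^2/(2q)$.
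- For $s\le n/2$, let $G_1$ be a matching of $s$ edges. Let $G_2$ consist of all pairs that meet a fixed set of $n-2s+1$ points. Any copy of $G_1$ covers one of these points, and $|G_2|\le n(n-2s+1)$.
- For $s>n/2$, let $G_1$ have $\lceil n/2\rceil$ edges and no isolated vertex, and let $G_2$ be a spanning star. $\square$

### 4.3 A function for metric data

Call a set of points *collinear* if it is isometric to a subset of the real line. We use Menger's theorem [15] that a metric space is collinear whenever all its subsets of at most four points are.

*Proof of Theorem 3(ii).* Let $h=\lfloor\sqrt{n/2}\rfloor$. Call a set of points *large* if it has more than $h$ elements. In this proof, a *star* is a set of $h$ pairs with a common point. Let $\sigma$ be the least $t$ for which $\{d\le t\}$ contains a star. Put $A=\{d\le n\sigma\}$ and $M=\{d<\sigma\}$, and use the first rule that applies.

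1. If $A$ is a cluster graph whose large clusters are all collinear, output $A$.
2. If $M$ is a cluster graph, output $M$.
3. Output the singletons.

*Anchors under Rule 1.* In each large cluster, anchor the pair $uv$ of extreme points. This takes at most $n/(h+1)\le\sqrt{2n}$ anchors. Let $u,x,y,v$ lie in this order in the cluster, where $x=u$ or $y=v$ is allowed. A metric variant $d'$ satisfies
$$d(uv)=d'(uv)\le d'(ux)+d'(xy)+d'(yv)\le d(ux)+d(xy)+d(yv)=d(uv).$$
Hence $d'=d$ on every large cluster. A star whose distances are at most $\sigma$, under $d$ or under $d'$, contains no between-cluster pair and so lies in a large cluster. Therefore $\sigma'=\sigma$ and $A'=A$, and Rule 1 gives the same output.

*Anchors under Rules 2 and 3.* Anchor a star in $\{d\le\sigma\}$. Pairs outside $M$ can only grow, so $\sigma'=\sigma$.

If $A$ has a bad triple, anchor its three pairs. Otherwise, some large cluster $K$ of $A$ contains a non-collinear set $Q$ of at most four points. Anchor all pairs in $Q$, and $h$ pairs joining one point of $Q$ to other points of $K$. If $A'$ is a cluster graph, then $Q$ lies in one of its large clusters and is still not collinear. In either case Rule 1 fails for $d'$.

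Under Rule 2 we have $M'=M$. Under Rule 3, also anchor the three pairs of a bad triple of $M$. The output is preserved, and we have used at most $2h+9\le\sqrt{2n}+9$ anchors.

*Richness.* If $C$ has a large cluster, place each cluster on consecutive integers, with gaps greater than $n^2$ between clusters. Then $1\le\sigma<n$ and $A=W(C)$, so Rule 1 outputs $C$.

Otherwise, use distance $1$ within clusters and $2$ between them. Then $\sigma=2$ and $A=E$. The set $X$ is large, and it is not collinear because $n\ge4$. Rule 2 outputs $C$. $\square$

## 5 Impossibility Results

### 5.1 Anchors cannot be packed

**Lemma 2.** *Let $F$ be scale invariant, with anchor sets $S_0$ at $d_0$ and $S_1$ at $d_1$. Suppose that $C_0=F(d_0)$ and $C_1=F(d_1)$ have different numbers of clusters. Then*
$$H=W(C_0)\cup S_0\qquad\text{and}\qquad T=B(C_1)\cup S_1$$
*have a common edge. If $F$ is also isomorphism invariant, then they do not pack.*

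*Proof.* Suppose that $H\cap\pi T=\emptyset$ for a permutation $\pi$. For the first claim, take $\pi$ to be the identity. Write $\pi d_1$ for the relabelled distance function, and choose $c$ so that $c\,\pi d_1\ge d_0$ on all pairs. Let $\hat d$ equal $d_0$ on $H$ and $c\,\pi d_1$ elsewhere.

We have $\hat d\ge d_0$, with equality on $H$. So $\hat d$ is a $(C_0,d_0,S_0)$-variant, and $F(\hat d)=C_0$. We also have $\pi^{-1}(\hat d/c)\le d_1$, with equality on $T$. So $\pi^{-1}(\hat d/c)$ is a $(C_1,d_1,S_1)$-variant, and its output is $C_1$. The invariance properties now give $|C_0|=|C_1|$, a contradiction. $\square$

**Corollary 1.** *If an admissible $(a,b)$-consistent function exists, then some graph with at most $a$ edges does not pack with some graph with at most $b$ edges.*

*Proof.* Apply Lemma 2 with $C_0$ the singletons and $C_1=\{X\}$. Then $H=S_0$ consists of between-cluster pairs of $C_0$, and $T=S_1$ consists of within-cluster pairs of $C_1$. $\square$

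Together, Corollary 1 and Lemma 1 identify the clustering problem with the packing problem, to within four edges, for every $n\ge4$.

*Proof of Theorem 2(i).* Sauer and Spencer [16] proved that any two graphs on $n$ vertices with at most $n-2$ edges each pack. Apply Corollary 1. $\square$

Theorem 1 of [2] depends on the singletons being an output. Indeed, taking the components of the minimum-distance graph is outer-consistent and scale invariant, and produces every other clustering. In contrast, a linear number of anchors is needed even if neither trivial clustering is required.

**Corollary 2.** *Let $n\ge5$, and let $F$ be scale invariant and isomorphism invariant. If $F$ outputs every clustering $C$ with $1<|C|<n$, then $F$ is not consistent up to $(n-3)/2$ pairs.*

*Proof.* Suppose that it is. In Lemma 2, let $C_0$ have $n-1$ clusters, and let $C_1=\{\{z\},X\setminus\{z\}\}$. Then $|H|\le(n-1)/2$, so $H$ has an isolated vertex, which we place on $z$. On the other $n-1$ points, both graphs have at most $n-3$ edges. They pack by [16], contradicting Lemma 2. $\square$

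### 5.2 The full trade-off

**Lemma 3.** *For every $\epsilon\in(0,1)$ there is an $n_0$ with the following property. If $n\ge n_0$, $1\le s\le n/2$, $|H|\le s$ and $|T|\le(1-\epsilon)\varphi_n(s)$, then $H$ and $T$ pack.*

*Proof.* Throughout, $n$ is large in terms of $\epsilon$ alone. Let $q=q(s)$, and let $i$ be the number of isolated vertices of $H$. Since $i\ge n-2s$,
$$|T|\le(1-\epsilon)\frac{n^2}{2q}\qquad\text{and}\qquad|T|\le(1-\epsilon)\,n(i+1).\tag{3}$$
The definition of $q$ gives $q\le\sqrt n$ and $s<(q+1)(q+2)/2\le3q^2$.

A graph with fewer than $(p+1)(p+2)/2$ edges has no subgraph of minimum degree greater than $p$. Its vertices can therefore be ordered so that each has at most $p$ earlier neighbours. This holds with $p=q$ for every subgraph of $H$, and with some $p\le\sqrt{2m}$ for every graph with $m$ edges.

We place the vertices of $H$ on distinct points of $X$ so that no edge of $H$ lands on an edge of $T$. A point is *excluded* for a vertex if it is occupied, or if it is $T$-adjacent to the image of an already placed neighbour.

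**Case 1: $i\ge n/1000$.** Let $\eta=\min(\epsilon/4,1/2000)$. Let $V$ be the set of points of $T$-degree at most $n/(\eta q)$. The degrees in $T$ sum to at most $n^2/q$, so $|V|\ge(1-\eta)n$.

Start with $Y=V$. As long as $|Y|\ge\eta n$ and some point of $Y$ has more than $(1-\eta)|Y|/q$ $T$-neighbours in $Y$, delete that point. If this process ended with $|Y|<\eta n$, we would have
$$|T|\ge\frac{1-\eta}{q}\sum_{j=|Y|+1}^{|V|}j\ \ge\ \frac{1-\eta}{2q}\big(|V|^2-|Y|^2\big)\ \ge\ (1-\eta)(1-2\eta)\frac{n^2}{2q},$$
contrary to (3). So at the end $|Y|\ge\eta n$, and every point of $Y$ has at most $(1-\eta)|Y|/q$ $T$-neighbours in $Y$.

First place the vertices whose degree in $H$ exceeds $\eta^2q$. There are at most $2s/(\eta^2q)\le6\sqrt n/\eta^2$ of them. Place them in $Y$, in an order where each has at most $q$ earlier neighbours. At each step, the number of excluded points of $Y$ is at most
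$$(1-\eta)|Y|+6\sqrt n/\eta^2<|Y|.$$

Next place the other non-isolated vertices in $V$. The neighbours of such a vertex exclude at most $\eta^2q\cdot n/(\eta q)=\eta n$ points, and at most $n-i-1$ points are occupied. At least $i+1-2\eta n\ge1$ points of $V$ remain available. Finally, place the isolated vertices on the unused points.

**Case 2: $i<n/1000$.** Now $(q+2)^2>2s\ge n-i$. So $q\ge\sqrt n/2$, and $|T|\le n^{3/2}$.

*Isolated vertices.* Delete from $T$ a point of currently maximum degree, $i$ times in succession, and place the isolated vertices of $H$ on the deleted points. Let $T_1$ be the remaining graph, and let $\Delta$ be its maximum degree. Each deletion removed at least $\Delta$ edges, and at least $\Delta$ edges remain. Hence $(i+1)\Delta\le|T|$, which gives
$$\Delta\le(1-\epsilon)n\qquad\text{and}\qquad(i+1)\Delta\le n^{3/2}.\tag{4}$$

*Components with at least three vertices.* Let $H_1$ be the union of these components of $H$. The sum of $\deg_H(v)-1$ over the non-isolated vertices is at most $n-(n-i)=i$. So the degrees that are at least $2$ sum to at most $2i$. Every edge of $H_1$ meets a vertex of degree at least $2$. Thus $H_1$ has at most $2i$ edges, and hence at most $3i$ vertices.

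Order the vertices of $H_1$ so that each has at most $2\sqrt i$ earlier neighbours. At least $n/2-i$ points of $T_1$ have $T$-degree at most $4\sqrt n$, and we place $H_1$ on these. This succeeds, because the number of them excluded at any step is at most
$$8\sqrt{in}+3i<0.26n<n/2-i.$$

*Single edges.* The rest of $H$ is a matching. The set $Z$ of unoccupied points has even size at least $n-4i$, and we need a perfect matching of $Z$ that avoids $T_1$.

At most $8\sqrt n$ points of $Z$ have $T_1$-degree greater than $n/4$. If there are any, then (4) gives $i<4\sqrt n$, and each of them has at least
$$|Z|-1-(1-\epsilon)n\ \ge\ \epsilon n-16\sqrt n-1\ >\ 16\sqrt n$$
non-neighbours in $Z$. So we can greedily match all of them to non-neighbours, using at most $16\sqrt n$ points.

The set $Z'$ of points still unmatched has even size at least $n/2+2$. Each of its points has at least $|Z'|-1-n/4\ge|Z'|/2$ non-neighbours in $Z'$. Dirac's theorem [8] states that a graph on $k\ge3$ vertices with minimum degree at least $k/2$ has a Hamiltonian cycle. Apply it to the complement of $T_1$ on $Z'$. Alternate edges of the cycle complete the matching. $\square$

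*Proof of Theorem 1(i).* Let $s=\min(a,b)$. If $s=0$, one of the two graphs in the proof of Corollary 1 is empty. This contradicts the first claim of Lemma 2, which does not use isomorphism invariance. If $1\le s\le n/2$, Lemma 3 contradicts Corollary 1, since packing is symmetric in the two graphs. If $s>n/2$, then $a,b\le(1-\epsilon)n\le n-2$ for large $n$, and Theorem 2(i) applies. $\square$

### 5.3 Metric and Euclidean data

*Proof of Theorem 3(i).* Suppose that $F$ is admissible and consistent up to $m$ pairs. Since $n\ge(2m+1)^2$, there is a clustering $C$ with $2m+1$ clusters, each of size at least $2m$. Choose $d_1$ with $F(d_1)=C$, and an anchor set $S_1$ at $d_1$ of size at most $m$. Some cluster $K$ of $C$ meets no pair of $S_1$.

Choose $d_0$ on which $F$ outputs the singletons, with an anchor set $S_0$ of size at most $m$. By isomorphism invariance, we may relabel $d_0$ and $S_0$ so that all pairs of $S_0$ lie inside $K$. Choose $c$ with $cd_1\ge d_0$, and let $R$ be the largest value of $cd_1$.

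Let $\hat d$ equal $d_0$ inside $K$, equal $cd_1$ inside $X\setminus K$, and be at least $R$ between the two sets. For metrics, set all these last distances equal to $R$. In Euclidean space, translate the two configurations far apart.

Then $\hat d\ge d_0$, with equality on $S_0$, so $F(\hat d)$ consists of singletons. But $\hat d/c$ is a $(C,d_1,S_1)$-variant, so $F(\hat d/c)=C$. This contradicts scale invariance. $\square$

### 5.4 The role of isomorphism invariance

Outside the case $\min(a,b)=0$, our lower bounds assume isomorphism invariance. This assumption cannot be dropped. Fix three points $u,v,w$. Form the graph $\{d<d(uv)\}$, add the edge $uv$ if $d(uv)<d(uw)$, and output the components. This function is scale invariant, and $\{uv,uw\}$ is always an anchor set.

The function is also rich. Given $C$, use distance $1$ within clusters and $3$ between them, except that $d(uv)=2$ if $uv\in W(C)$. The resulting graph is $W(C)$, unless $u,v,w$ share a cluster. In that case only $uv$ is missing, and $u$ and $v$ remain connected through $w$.

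So two anchors suffice for a function that may single out points by name, while a function that treats all points alike needs $n-1$. For metric data we have found the order of growth, and the leading constant remains open.
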